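\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite,enumitem}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Si}{Si}
\DeclareMathOperator{\Ci}{Ci}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\Vrv}[1]{\boldsymbol{\mathsf{#1}}}
\newcommand{\Tavg}{T_{\mathrm{avg}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Rate Bounds for the Shift-and-Insertion Model
of Bandlimited AWGN Channels with 1-Bit Output Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bender, D\"orpinghaus, and Fettweis bounded the mutual information rate of a
bandlimited Gaussian channel with a 1-bit quantizer at its output, for signals
with sine-shaped transitions and exponentially distributed hold times. They work
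in an approximate model in which zero-crossings undergo independent Gaussian
shifts, are inserted at the level-crossing rate of a Gaussian process, and are
never deleted. We give a short proof of their bounds in this model, with the same
constants and for all parameter values. The shifts are handled in both directions
by one relative entropy and a three-term recurrence, and the signal spectrum by a
sum of orthogonal terms. Linear estimation, Szeg\H{o}'s theorem, and the capacity
formula for colored noise are not needed. Our upper bound has a closed form and is
strictly below the original water-filling bound. Like the original, it requires
that the inserted zero-crossings carry no additional information about the input.
\end{abstract}

\begin{IEEEkeywords}
mutual information rate, one-bit quantization, zero-crossings, relative entropy
\end{IEEEkeywords}

\section{Introduction}

At very high sampling rates, fine amplitude resolution is expensive in power. This
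motivates receivers which record only the sign of the received signal and make up
for it by a fine resolution in time. In the limit, such a receiver observes a list
of zero-crossings, and one asks how much information this list conveys.

Without noise, Gilbert \cite{Gilbert} and Shamai \cite{Shamai} showed that sign
samples taken faster than the Nyquist rate give a higher information rate. Koch
and Lapidoth \cite{Koch} established a gain at low signal-to-noise ratio (SNR).
For medium and high SNR, Bender, D\"orpinghaus, and Fettweis \cite{BDF} modeled
the continuous-time additive white Gaussian noise (AWGN) channel by shifts and
insertions of zero-crossings. Their main result is a closed-form lower bound on
the mutual information rate in this model, together with a water-filling upper
bound. Conference and journal versions are \cite{BDFisit,BDFjournal}. Our
comparisons and equation numbers refer to the arXiv text \cite{BDF} only. The
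different problem in which the transmitter is restricted to two levels and the
receiver is unquantized has recently been studied in \cite{MKS}.

In this paper we shorten the proof of the result of \cite{BDF}. The original
derivation has two long parts, and we replace both.

The first part concerns the shifts. In \cite{BDF} the lower bound is obtained from
a vector linear minimum mean-squared error estimator, the matrix inversion lemma,
and Szeg\H{o}'s theorem with a singular integrand. The upper bound is obtained
separately from the capacity of a colored Gaussian channel. We observe that the
mutual information is the logarithm of an explicit ratio of determinants minus a
relative entropy. Nonnegativity of the relative entropy gives the upper bound, and
data processing gives the lower bound.

The second part concerns the signal spectrum. In \cite{BDF} it is expanded into a
series over Erlang-distributed distances, and the lower estimate of this series
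rests on a numerical observation. We obtain the spectrum exactly from one
orthogonality relation, and both estimates then follow from the triangle
inequality. We also prove a monotonicity property of the insertion rate which
\cite{BDF} uses without proof.

We keep from \cite{BDF} the model, the genie-aided receiver (adapted there from
\cite{Fertonani}), and the treatment of insertions by Rice's formula and the
geometric distribution. The devices we bring in are classical. The comparison with
a Gaussian through relative entropy is used by Ihara \cite{Ihara} for non-Gaussian
noise, and the decomposition we need appears in \cite[Appendix~II]{GSV}. The
orthogonality argument is an instance of Gordin's martingale approximation
\cite{Gordin}. Closed forms for spectra in terms of run lengths are well known,
see, e.g., \cite{GHS}. Our contribution is the resulting proof and the sharper
upper bound. All statements concern the model of Section~\ref{sec:model}. As in
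\cite{BDF}, neither its exactness for the physical channel nor a coding theorem is
proved.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:split} separates
shifts from insertions. These are treated in Sections~\ref{sec:genie}
and~\ref{sec:ins}, and the lowpass distortion in Section~\ref{sec:lp}. The theorem
is assembled in Section~\ref{sec:bounds}, and Section~\ref{sec:concl} concludes.
The appendices serve only to match our expressions with those of \cite{BDF}.

Random variables are printed sans serif and vectors bold. Logarithms are natural,
and $j$ is the imaginary unit. We write $H$, $h$, and $\KL$ for entropy,
differential entropy, and relative entropy. A prime marks a rate per unit time.
Overlined and underlined symbols are upper and lower bounds, and $(a)^+=\max(a,0)$.

\section{System Model}
\label{sec:model}

\subsection{Input Signal}

Fix a bandwidth $W$, a peak power $\hat P$, a noise level $N_0$, and a parameter
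$\lambda$, all positive. Put
\[
 \Omega=2\pi W,\qquad \beta=\frac1{2W},\qquad k=\frac W\lambda,\qquad
 \Tavg=\beta+\frac1\lambda=\frac{1+2k}{2W}.
\]
The input $\Vrv A=(\rv A_1,\dots,\rv A_K)$ is i.i.d., with $\rv A_i-\beta$
exponential of mean $1/\lambda$. Thus $\rv A_i$ has mean $\Tavg$, variance
$\lambda^{-2}$, and differential entropy $\log(e/\lambda)$. Let $\rv T_0=0$ and
$\rv T_i=\rv A_1+\dots+\rv A_i$. The signal $\rv x(t)$ is continuous, satisfies
\begin{equation}
 \rv x(t)=(-1)^i\sqrt{\hat P}\,\sin\big(\Omega(t-\rv T_i)\big)
 \qquad\text{for }|t-\rv T_i|\le\beta/2,\quad 1\le i\le K,
 \label{eq:x}
\end{equation}
and is constant between, before, and after these transitions. The $i$th transition
is preceded by a \emph{hold interval} of length $\rv A_i-\beta$. The average power
is $P=\hat P(\frac12+2k)/(1+2k)$, and the SNR is $\rho=P/(N_0W)$. With
$\dot{\rv x}$ the time derivative, the power spectral density (PSD) at
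$\omega\neq0$ is
\begin{equation}
 S_{\rv x}(\omega)=\lim_{K\to\infty}\frac1{K\Tavg\,\omega^2}
 \E\Big|\int\dot{\rv x}(t)e^{-j\omega t}\,dt\Big|^2 .
 \label{eq:psd}
\end{equation}
Lemma~\ref{lem:psd} will show that the limit exists.

\subsection{Channel}

White Gaussian noise of PSD $N_0/2$ is added between two ideal lowpass filters of
bandwidth $W$. The quantizer input is $\rv x(t)+\rv z(t)$, where $\rv z(t)$ is the
in-band noise minus the out-of-band part of $\rv x(t)$. Its PSD $S_{\rv z}(\omega)$
equals $N_0/2$ for $|\omega|\le\Omega$ and $S_{\rv x}(\omega)$ otherwise. We need
its variance and its normalized second spectral moment,
\begin{equation}
 \sigma_{\rv z}^2=N_0W+\frac1\pi\int_\Omega^\infty S_{\rv x}(\omega)\,d\omega,
 \qquad
 m_{\rv z}=\frac{N_0W}3+\frac1\pi\int_\Omega^\infty
 \frac{\omega^2}{\Omega^2}S_{\rv x}(\omega)\,d\omega .
 \label{eq:moments}
\end{equation}
The output $\Vrv D$ is the list, of random length, of the distances between
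successive received zero-crossings.

\subsection{Error Events and Assumptions}

The approximations of \cite{BDF} lead to the following description of $\Vrv D$,
which we take as the definition of the model.
\begin{enumerate}[leftmargin=1.1cm,label=(M\arabic*)]
\item \emph{No deletions} \cite[Section~III and (28)]{BDF}. The list $\Vrv D$
consists of $K$ consecutive blocks of lengths $\rv V_1,\dots,\rv V_K\ge1$. The
entries of the $i$th block add up to
\[
 \hat{\rv D}_i=\rv A_i+\rv\Delta_i,\qquad \rv\Delta_i=\rv S_i-\rv S_{i-1},
\]
where $\rv S_i$ is the shift of the $i$th zero-crossing.
\item \emph{Gaussian shifts} \cite[(A4) and (32)]{BDF}. The shifts
$\rv S_0,\dots,\rv S_K$ are independent of $\Vrv A$ and i.i.d.\
$\mathcal N(0,\sigma_{\rv S}^2)$, with
$\sigma_{\rv S}^2=\sigma_{\rv z}^2/(\Omega^2\hat P)$. The denominator is the
squared slope of \eqref{eq:x} at its zero.
\item \emph{Insertions} \cite[Section~V]{BDF}. The mean number of insertions,
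$\E[\rv V_i]-1$, is the mean number of crossings of the level $\sqrt{\hat P}$
during the $i$th hold interval by a zero-mean stationary Gaussian process which
has PSD $S_{\rv z}$ and is independent of $\Vrv A$.
\end{enumerate}
Independence from $\Vrv A$ expresses that \cite{BDF} treats the lowpass distortion
as additional noise. It is used there in (41) and (48). For the upper bound,
\cite{BDF} also identifies a receiver that knows $\Vrv V$ with one that sees only
$\hat{\Vrv D}$.
\begin{enumerate}[leftmargin=1.1cm,label=(M\arabic*),start=4]
\item \emph{Uninformative insertions} \cite[(21)]{BDF}. As $K\to\infty$,
$I(\Vrv A;\Vrv D,\Vrv V)=I(\Vrv A;\hat{\Vrv D})+o(K)$.
\end{enumerate}
Our lower bound does not use (M4). We list it as an assumption because (M1)--(M3)
leave the positions of the insertions open and so imply no upper bound at all.
Indeed, let the $\rv V_i$ be geometric with the required mean and independent of
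everything else. If every block with $\rv V_i\ge2$ begins with $\rv A_i/2$, then
$I(\Vrv A;\Vrv D)=\infty$. If instead every block has equal entries, then all four
assumptions hold.

\section{Splitting the Achievable Rate}
\label{sec:split}

We study the rate $I'(\Vrv A;\Vrv D)$, i.e., the behavior of
$I(\Vrv A;\Vrv D)/(K\Tavg)$ as $K\to\infty$. Lower bounds on a rate refer to the
limit inferior and upper bounds to the limit superior. A genie who reveals
$\Vrv V$ enables the receiver to compute $\hat{\Vrv D}$, and adds at most
$H(\Vrv V)$ to the mutual information. Hence
\begin{equation}
 I(\Vrv A;\hat{\Vrv D})-H(\Vrv V)\le I(\Vrv A;\Vrv D)\le I(\Vrv A;\Vrv D,\Vrv V).
 \label{eq:split}
\end{equation}
It remains to bound $I(\Vrv A;\hat{\Vrv D})$ from both sides and $H(\Vrv V)$ from
above.

\section{Rate of the Genie-Aided Receiver}
\label{sec:genie}

We use two textbook facts \cite{Cover}. If $\Vrv X^*$ is Gaussian with the same
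mean and nonsingular covariance as $\Vrv X$, then
$h(\Vrv X^*)-h(\Vrv X)=\KL(\Vrv X\|\Vrv X^*)\ge0$. Moreover, relative entropy does
not increase when both distributions pass through the same channel. For $s>0$
define the decreasing function
\begin{equation}
 R(s)=\frac12\arcosh\Big(1+\frac{2\pi^2k^2\hat P}{s}\Big).
 \label{eq:R}
\end{equation}

\begin{lemma}
\label{lem:genie}
Under (M1) and (M2),
\[
 R(\sigma_{\rv z}^2)-\frac12\log\frac{2\pi}e
 \le\Tavg\,I'(\Vrv A;\hat{\Vrv D})\le R(\sigma_{\rv z}^2).
\]
\end{lemma}

\begin{IEEEproof}
Let $\Vrv G$ be Gaussian with the mean and covariance of $\Vrv A$ and independent
of $\Vrv\Delta$. Put $J_K=h(\Vrv G+\Vrv\Delta)-h(\Vrv\Delta)$. Since
$I(\Vrv A;\hat{\Vrv D})=h(\Vrv A+\Vrv\Delta)-h(\Vrv\Delta)$, the two facts give
\begin{equation}
 0\le J_K-I(\Vrv A;\hat{\Vrv D})
 =\KL(\Vrv A+\Vrv\Delta\,\|\,\Vrv G+\Vrv\Delta)
 \le\KL(\Vrv A\|\Vrv G)=\frac K2\log\frac{2\pi}e .
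 \label{eq:sandwich}
\end{equation}
After division by $\sigma_{\rv S}^2$, the covariance matrices of $\Vrv\Delta$ and
$\Vrv G+\Vrv\Delta$ are tridiagonal with off-diagonal entries $-1$. Their diagonal
entries are $2$ and $2+(\lambda\sigma_{\rv S})^{-2}=2\cosh\theta$, respectively,
where $\theta=2R(\sigma_{\rv z}^2)$. The second determinant obeys
$d_K=2\cosh\theta\,d_{K-1}-d_{K-2}$ with $d_0=1$ and $d_{-1}=0$, so
$d_K=\sinh((K+1)\theta)/\sinh\theta$. Letting $\theta\to0$ shows that the first
determinant is $K+1$. Therefore
\[
 \frac{J_K}K=\frac1{2K}\log\frac{\sinh((K+1)\theta)}{(K+1)\sinh\theta}
 \longrightarrow\frac\theta2=R(\sigma_{\rv z}^2),
\]
and the claim follows from \eqref{eq:sandwich}.
\end{IEEEproof}

\section{Entropy of the Additional Zero-Crossings}
\label{sec:ins}

This step follows \cite{BDF}. Consider a zero-mean stationary Gaussian process
with continuous paths, variance $\sigma^2$, and finite second spectral moment $m$.
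Rice's formula \cite{Rice}, \cite[Chapter~10]{Cramer} states that its mean number
of crossings of a level $a$ in an interval of length $\tau$ is
$\frac\tau\pi\sqrt{m/\sigma^2}\,e^{-a^2/(2\sigma^2)}$. In (M3) we have
$m=\Omega^2m_{\rv z}$, which is finite by \eqref{eq:mbounds} below, and the hold
interval is independent of the process and has mean length $1/\lambda$. Thus
\begin{equation}
 \mu:=\E[\rv V_i]=1+2k\sqrt{\frac{m_{\rv z}}{\sigma_{\rv z}^2}}\,
 \exp\Big(-\frac{\hat P}{2\sigma_{\rv z}^2}\Big).
 \label{eq:mu}
\end{equation}
For any $\bar\mu\ge\mu$, let $p(v)=\bar\mu^{-1}(1-\bar\mu^{-1})^{v-1}$ for
$v=1,2,\dots$. Gibbs' inequality gives
\begin{equation}
 \frac{H(\Vrv V)}K\le-\frac1K\sum_{i=1}^K\E[\log p(\rv V_i)]
 =\log\bar\mu+(\mu-1)\log\frac{\bar\mu}{\bar\mu-1}\le\eta(\bar\mu),
 \label{eq:HV}
\end{equation}
where $\eta(\bar\mu)=\bar\mu\log\bar\mu-(\bar\mu-1)\log(\bar\mu-1)$.

\section{The Lowpass Distortion}
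\label{sec:lp}

We now replace $\sigma_{\rv z}^2$ and $\mu$ by explicit quantities.

\subsection{Exact Spectrum}

Write $u=\omega/\Omega$ and define
\[
 S_0(\omega)=\frac{2\hat P\,(1+\cos\pi u)}{\Tavg\,\omega^2(u^2-1)^2},\qquad
 q=\frac1{\sqrt{1+4\pi^2k^2}},\qquad \kappa=\frac{1+q}{1-q},
\]
with $S_0$ extended by continuity to $|u|=1$.

\begin{lemma}
\label{lem:psd}
For $\omega\ne0$ and $\phi=\E[e^{-j\omega\rv A_1}]$,
\[
 S_{\rv x}(\omega)=S_0(\omega)\,\frac{1-|\phi|^2}{|1+\phi|^2}.
\]
In particular, $S_0/\kappa\le S_{\rv x}\le\kappa S_0$ for $\omega\ge\Omega$.
\end{lemma}

\begin{IEEEproof}
Let $\rv U_i=(-1)^ie^{-j\omega\rv T_i}$. The pulse $\Omega\cos\Omega t$ on
$|t|\le\beta/2$ has Fourier transform $2\cos(\pi u/2)/(1-u^2)$. By \eqref{eq:x}
and \eqref{eq:psd}, therefore,
$S_{\rv x}=S_0\lim_K\frac1K\E|\sum_{i=1}^K\rv U_i|^2$. The variable
\[
 \rv Y_i=\rv U_i+\phi\,\rv U_{i-1}=\rv U_{i-1}\big(\phi-e^{-j\omega\rv A_i}\big)
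\]
has mean zero given $\rv A_1,\dots,\rv A_{i-1}$. So the $\rv Y_i$ are orthogonal,
and $\E|\sum_{i=1}^K\rv Y_i|^2=K(1-|\phi|^2)$. On the other hand,
\[
 \sum_{i=1}^K\rv Y_i=(1+\phi)\sum_{i=1}^K\rv U_i+\phi\,(\rv U_0-\rv U_K),
\]
where the last term has modulus at most $2$. As
$|\phi|=(1+\omega^2/\lambda^2)^{-1/2}<1$, the formula follows. For the estimates,
use $1-|\phi|\le|1+\phi|\le1+|\phi|$ and the fact that $|\phi|\le q$ when
$\omega\ge\Omega$.
\end{IEEEproof}

\subsection{Bounds on $\sigma_{\rv z}^2$ and $\mu$}

For $n\in\{0,2\}$, the substitution $\omega=\Omega u$ gives
$\frac1\pi\int_\Omega^\infty u^nS_0\,d\omega=b\,c_n$, where
\begin{equation}
 b=\frac{\hat P}{2\pi^2(1+2k)},\qquad
 c_n=\int_1^\infty\frac{4(1+\cos\pi u)}{u^{2-n}(u^2-1)^2}\,du .
 \label{eq:c}
\end{equation}
The numbers $c_0\approx1.63$ and $c_2\approx2.98$ are evaluated in
Appendix~\ref{app:const}. Inserting Lemma~\ref{lem:psd} into \eqref{eq:moments},
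we get
\begin{equation}
 \underline\sigma_{\rv z}^2:=N_0W+\frac{bc_0}\kappa
 \le\sigma_{\rv z}^2\le N_0W+\kappa bc_0=:\bar\sigma_{\rv z}^2,
 \qquad
 m_{\rv z}\le\frac{N_0W}3+\kappa bc_2=:\bar m_{\rv z}.
 \label{eq:mbounds}
\end{equation}
The right-hand side of \eqref{eq:mu} is not monotone in $\sigma_{\rv z}^2$, so the
substitution of these bounds needs an argument.

\begin{lemma}
\label{lem:mu}
The number $\mu$ in \eqref{eq:mu} satisfies
\begin{equation}
 \mu\le\bar\mu:=1+2k\sqrt{\frac{\bar m_{\rv z}}{\bar\sigma_{\rv z}^2}}\,
 \exp\Big(-\frac{\hat P}{2\bar\sigma_{\rv z}^2}\Big).
 \label{eq:mubar}
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\mu=1+2k\sqrt{F(\sigma_{\rv z}^2,\delta)}$, where
$F(s,\delta)=(1+\delta/s)e^{-\hat P/s}$ and
\[
 \delta=m_{\rv z}-\sigma_{\rv z}^2
 =-\frac23N_0W+\frac1\pi\int_\Omega^\infty(u^2-1)S_{\rv x}\,d\omega .
\]
The weight $u^2-1$ is nonnegative, so Lemma~\ref{lem:psd} gives
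$\delta\le\bar\delta:=\bar m_{\rv z}-\bar\sigma_{\rv z}^2$. Also,
$\int\dot{\rv x}^2dt\le K\beta\Omega^2\hat P$ by \eqref{eq:x}, so Parseval's
identity and Fatou's lemma give
$\delta\le\frac1\pi\int_0^\infty u^2S_{\rv x}\,d\omega\le\hat P$. For
$s\ge\sigma_{\rv z}^2$ we have $s+\delta\ge m_{\rv z}>0$, and hence
\[
 \frac{\partial F}{\partial s}=\frac{e^{-\hat P/s}}{s^3}
 \big[(\hat P-\delta)(s+\delta)+\delta^2\big]\ge0 .
\]
Thus $F(\sigma_{\rv z}^2,\delta)\le F(\bar\sigma_{\rv z}^2,\delta)
\le F(\bar\sigma_{\rv z}^2,\bar\delta)$.
\end{IEEEproof}

\section{The Bounds on the Achievable Rate}
\label{sec:bounds}

\begin{theorem}
\label{thm:main}
Let $W,\lambda,\hat P,N_0>0$ and assume (M1)--(M3). With the quantities in
\eqref{eq:mbounds} and \eqref{eq:mubar},
\begin{equation}
 I'(\Vrv A;\Vrv D)\ge\underline I':=\frac{2W\lambda}{2W+\lambda}
 \bigg[\frac12\log\frac e{2\pi}
 +\frac12\arcosh\Big(1+\frac{2\pi^2W^2\hat P}{\lambda^2\bar\sigma_{\rv z}^2}\Big)
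 +(\bar\mu-1)\log(\bar\mu-1)-\bar\mu\log\bar\mu\bigg]
 \label{eq:lower}
\end{equation}
and
\begin{equation}
 I'(\Vrv A;\hat{\Vrv D})\le\bar I':=\frac{W\lambda}{2W+\lambda}
 \arcosh\Big(1+\frac{2\pi^2W^2\hat P}{\lambda^2\underline\sigma_{\rv z}^2}\Big).
 \label{eq:upper}
\end{equation}
If (M4) holds as well, then $I'(\Vrv A;\Vrv D)\le\bar I'$.
\end{theorem}

\begin{IEEEproof}
Since $R$ is decreasing, \eqref{eq:mbounds} gives
$R(\bar\sigma_{\rv z}^2)\le R(\sigma_{\rv z}^2)\le R(\underline\sigma_{\rv z}^2)$.
Combining the left inequality of \eqref{eq:split} with Lemma~\ref{lem:genie},
\eqref{eq:HV}, and Lemma~\ref{lem:mu}, we obtain
\[
 \Tavg\,I'(\Vrv A;\Vrv D)\ge
 R(\bar\sigma_{\rv z}^2)-\frac12\log\frac{2\pi}e-\eta(\bar\mu),
\]
which is \eqref{eq:lower}. Lemma~\ref{lem:genie} also gives
$\Tavg I'(\Vrv A;\hat{\Vrv D})\le R(\underline\sigma_{\rv z}^2)$, which is
\eqref{eq:upper}. The last claim follows from (M4) and the right inequality of
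\eqref{eq:split}.
\end{IEEEproof}

Inequality \eqref{eq:lower} is the lower bound of \cite[Section~VII]{BDF}, where
$\kappa$ is written $1+2c_1$.\footnote{The noise term in \cite[(49)]{BDF} lacks a
factor $\pi^2$. The final expression for $\bar\mu$ in \cite[Section~VII]{BDF}
contains this factor and agrees with \eqref{eq:mubar}.} The upper bound of
\cite{BDF} is stated per symbol. Per unit time it reads
\begin{equation}
 \bar I'_{\mathrm{wf}}=\frac1{2\Tavg}\int_{-1/2}^{1/2}
 \log\Big(1+\frac{(\nu-\underline S_{\rv\Delta}(f))^+}
 {\underline S_{\rv\Delta}(f)}\Big)df,\qquad
 \underline S_{\rv\Delta}(f)=
 \frac{2\underline\sigma_{\rv z}^2}{\Omega^2\hat P}(1-\cos2\pi f),
 \label{eq:wf}
\end{equation}
where $\nu$ solves
$\int_{-1/2}^{1/2}(\nu-\underline S_{\rv\Delta})^+df=\lambda^{-2}$.
Appendix~\ref{app:wf} shows that $\bar I'<\bar I'_{\mathrm{wf}}$, so
Theorem~\ref{thm:main} contains this bound too.

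The qualitative conclusions of \cite{BDF} can be read off. Since
$N_0W/\hat P=(\frac12+2k)/((1+2k)\rho)$, the three bounds in \eqref{eq:mbounds},
divided by $\hat P$, depend only on $k$ and $\rho$. So do $\bar\mu$,
$\underline I'/W$, and $\bar I'/W$. For fixed $k$ and $\rho$, both rate bounds are
therefore linear in $W$, and their ratios to the AWGN capacity $W\log(1+\rho)$ do
not depend on $W$. For fixed $k$ and $W$, both have finite limits as
$\rho\to\infty$, obtained by setting $N_0=0$ in \eqref{eq:mbounds}.

Finally, the common form of \eqref{eq:lower} and \eqref{eq:upper} gives an
explicit estimate of their distance. We have
$R(s)=\arsinh\big(\pi k(\hat P/s)^{1/2}\big)$ and
$\bar\sigma_{\rv z}^2\le\kappa^2\underline\sigma_{\rv z}^2$, while
$\arsinh(\kappa y)\le\arsinh y+\log\kappa$ for $y\ge0$. Hence
\[
 \Tavg\,(\bar I'-\underline I')\le\frac12\log\frac{2\pi}e+\log\kappa+\eta(\bar\mu).
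\]
The three terms account for the non-Gaussian input, the estimate of the spectrum,
and the insertions.

\section{Conclusion}
\label{sec:concl}

Within the shift-and-insertion model, the lower and the upper bound of \cite{BDF}
come from the two sides of the single relation \eqref{eq:sandwich}. The inverse
hyperbolic cosine is the growth rate of a three-term recurrence, and the constant
$\frac12\log(2\pi/e)$ is the relative entropy between an exponential distribution
and the matching Gaussian. The lower bound needs only (M1)--(M3). The upper bound
on $I'(\Vrv A;\Vrv D)$ needs (M4) in addition and improves on water-filling. How
well the model describes the physical channel is a separate question, which is
studied numerically in \cite{BDF} and is not addressed here.

\appendices

\section{Closed Forms of $c_0$ and $c_2$}
\label{app:const}

Let $\Si$ and $\Ci$ be the sine and cosine integrals and $\gamma$ Euler's constant.
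The function $w(u)=1+\cos\pi u$ has a double zero at $u=1$, so integration by parts
gives
\[
 \int_1^\infty\frac{w(u)}{(u+a)^2}\,du=-\pi\int_1^\infty\frac{\sin\pi u}{u+a}\,du
 =\begin{cases}
 \pi^2/2,&a=-1,\\ \pi\Si(\pi)-\pi^2/2,&a=0,\\ \pi^2/2-\pi\Si(2\pi),&a=1.
 \end{cases}
\]
Writing $\frac2{u^2-1}=\frac1{u-1}-\frac1{u+1}$ and using that $w$ has period $2$,
we get
\[
 L:=\int_1^\infty\frac{2w(u)}{u^2-1}\,du=\int_0^2\frac{1-\cos\pi v}v\,dv
 =\gamma+\log(2\pi)-\Ci(2\pi).
\]
Now insert
\[
 \frac4{(u^2-1)^2}=\frac1{(u-1)^2}+\frac1{(u+1)^2}-\frac2{u^2-1},\qquad
 \frac4{u^2(u^2-1)^2}=\frac4{(u^2-1)^2}-\frac4{u^2-1}+\frac4{u^2}
\]
into \eqref{eq:c}. This gives the constants of \cite{BDF},
\[
 c_2=\pi^2-\pi\Si(2\pi)-L,\qquad c_0=4\pi\Si(\pi)-\pi\Si(2\pi)-\pi^2-3L .
\]

\section{Comparison with the Water-Filling Bound}
\label{app:wf}

All integrals are over $|f|\le\frac12$. Abbreviate $S=\underline S_{\rv\Delta}$,
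$p=(\nu-S)^+$, and $\theta=2R(\underline\sigma_{\rv z}^2)=2\Tavg\bar I'$. Then
\[
 1+\frac{\lambda^{-2}}{S(f)}=\frac{\cosh\theta-\cos2\pi f}{1-\cos2\pi f}
 =e^\theta\,\frac{|1-e^{-\theta}e^{2\pi jf}|^2}{|1-e^{2\pi jf}|^2}.
\]
By Jensen's formula, $\int\log|1-ae^{2\pi jf}|\,df=0$ for $0\le a\le1$. Thus
$\theta=\int\log(1+\lambda^{-2}/S)\,df$, and
\[
 2\Tavg\,(\bar I'-\bar I'_{\mathrm{wf}})
 =\int\log\frac{S+\lambda^{-2}}{S+p}\,df
 <\int\frac{\lambda^{-2}-p}{S+p}\,df
 \le\int\frac{\lambda^{-2}-p}\nu\,df=0 .
\]
The first inequality is $\log y\le y-1$, and it is strict because the continuous
function $p$ is not constant. The second holds because at each $f$ either
$S+p=\nu$, or $p=0$ and $S>\nu$.

\begin{thebibliography}{99}

\bibitem{Gilbert}
E.~N. Gilbert, ``Increased information rate by oversampling,''
\emph{IEEE Trans. Inf. Theory}, vol.~39, no.~6, pp.~1973--1976, 1993.

\bibitem{Shamai}
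S.~Shamai (Shitz), ``Information rates by oversampling the sign of a bandlimited
process,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~4, pp.~1230--1236, 1994.

\bibitem{Koch}
T.~Koch and A.~Lapidoth, ``Increased capacity per unit-cost by oversampling,'' in
\emph{Proc. IEEE 26th Conv. Electrical and Electronics Engineers in Israel}, 2010.

\bibitem{BDF}
S.~Bender, M.~D\"orpinghaus, and G.~Fettweis, ``On the achievable rate of
bandlimited continuous-time AWGN channels with 1-bit output quantization,''
arXiv:1612.08176.

\bibitem{BDFisit}
S.~Bender, M.~D\"orpinghaus, and G.~Fettweis, ``On the achievable rate of
bandlimited continuous-time 1-bit quantized AWGN channels,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, Aachen, Germany, 2017.

\bibitem{BDFjournal}
S.~Bender, M.~D\"orpinghaus, and G.~P. Fettweis, ``On the achievable rate of
bandlimited continuous-time AWGN channels with 1-bit output quantization,''
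\emph{EURASIP J. Wireless Commun. Netw.}, 2021, doi:10.1186/s13638-021-01892-9.

\bibitem{MKS}
M.~Mahvari, G.~Kramer, and S.~Shamai (Shitz), ``Probabilistic temporal shaping for
level-constrained signaling on bandlimited additive white Gaussian noise
channels,'' arXiv:2608.08044, 2026.

\bibitem{Fertonani}
D.~Fertonani, T.~M. Duman, and M.~F. Erden, ``Bounds on the capacity of channels
with insertions, deletions and substitutions,'' \emph{IEEE Trans. Commun.},
vol.~59, no.~1, pp.~2--6, 2011.

\bibitem{Ihara}
S.~Ihara, ``On the capacity of channels with additive non-Gaussian noise,''
\emph{Inform. Control}, vol.~37, no.~1, pp.~34--39, 1978.

\bibitem{GSV}
D.~Guo, S.~Shamai (Shitz), and S.~Verd\'u, ``Mutual information and minimum
mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51,
no.~4, pp.~1261--1282, 2005; arXiv:cs/0412108.

\bibitem{Gordin}
M.~I. Gordin, ``The central limit theorem for stationary processes,''
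\emph{Soviet Math. Dokl.}, vol.~10, pp.~1174--1176, 1969.

\bibitem{GHS}
A.~Gallopoulos, C.~Heegard, and P.~H. Siegel, ``The power spectrum of
run-length-limited codes,'' \emph{IEEE Trans. Commun.}, vol.~37, no.~9,
pp.~906--917, 1989.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed.
Wiley, 2006.

\bibitem{Rice}
S.~O. Rice, ``Mathematical analysis of random noise,'' \emph{Bell Syst. Tech. J.},
vol.~23, pp.~282--332, 1944, and vol.~24, pp.~46--156, 1945.

\bibitem{Cramer}
H.~Cram\'er and M.~R. Leadbetter, \emph{Stationary and Related Stochastic
Processes}. Wiley, 1967.

\end{thebibliography}

\end{document}
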